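# Von Neumann algebras from state retrieval and local tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Once a prior is chosen, Bayes' rule and the Petz map assign a reverse to an irreversible process. Surace and Scandi proposed principles for such an assignment: the prior is recovered, the forth-and-back map is detailed balanced and has non-negative eigenvalues, and the assignment is involutive and linear. In this work we ask which physical systems allow these principles to be met. We consider norm-complete convex state spaces of arbitrary dimension that have a faithful state, and we impose the principles, at every faithful prior, only on measurements and on encodings of classical messages. We prove that they can be met exactly for the normal state spaces of σ-finite JBW-algebras, and that the reverse is then unique. If they can also be met for a composite of two copies whose effects are determined by product states, the system is the normal state space of a von Neumann algebra. Every σ-finite von Neumann algebra arises in this way, including those of type II and III. No spectral decomposition, filter, pure state or qubit is postulated.

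## 1 Introduction

An irreversible process has no physical inverse, and any substitute for one needs a prior. In classical probability the usual substitute comes from Bayes' theorem, and in quantum theory from the Petz map [1, 2]. For a measurement with effects $e_i$ and a prior $\omega$, the latter associates with the outcome $i$ the state

$$\rho_i=\frac{\sqrt\omega\,e_i\sqrt\omega}{\mathrm{Tr}[\omega e_i]}. \tag{1}$$

Surace and Scandi [3] replaced the formula by a list of physical principles, and conjectured that these isolate Bayes' rule among the linear assignments. Parzygnat and Buscemi [4] gave a different list, based on sequential and parallel composition. The Petz map satisfies the second list on all von Neumann algebras [5], and on matrix algebras it is the only assignment that does [6].

These works take quantum theory as given. One can also ask whether the existence of a reverse explains why the theory is quantum. Ono and Umekawa [7] showed that it does in finite dimension: a locally tomographic theory with classical systems and a compositional retrodiction rule is quantum theory with superselection rules. A related derivation appears in [8], and an earlier one based on steering in [9]. The argument of [7] rests on the finite-dimensional theory of homogeneous cones. Its authors leave open whether retrodiction characterises quantum theory for infinitely many degrees of freedom.

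That setting is different in kind. The local algebras of quantum field theory are typically of type III, so they have no trace, no density matrices and no pure normal states. Characterisations of their state spaces exist, but they assume filters, a spectral theory or a sequential product [10–12], or a self-dual cone with a symmetry attached to each face [13–15].

In the following we derive this structure from the principles of [3]. Among norm-complete state spaces with a faithful state, the principles can be satisfied exactly by the normal state spaces of σ-finite JBW-algebras, the Jordan counterparts of von Neumann algebras (Theorem 1). If they can also be satisfied by a locally tomographic composite of two copies, only von Neumann algebras remain (Theorem 2).

This answers the question of [7] for states and effects, with the principles of [3] in place of the compositional ones. The distinction matters, because one principle of [3], the positivity of the forth-and-back map, is not among the axioms of [7] and is used throughout our proof.

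### 1.1 Rationale

Retrieving a measurement turns effects into components of the prior. We first show that this correspondence is a linear map $J_\omega$ which preserves the order in both directions. Detailed balance makes $J_\omega$ symmetric, and positivity makes it an inner product. Inner products of this kind are the self-polar forms of Connes [13] and Woronowicz [16]. Hence the principles provide a Hilbert space even when there is no trace.

Next we compare two priors, as is done in finite dimension in [7, 9]. The map $J_\omega^{-1}J_\varphi$ is a symmetry of the cone of effects. It is defined only when each prior is dominated by a multiple of the other, which is a severe restriction in infinite dimension. However, the generators of these symmetries obey a uniform bound, so they have weak limits on the boundary of the cone.

The main step is to show that these limits are generators of filters. In quantum theory, the filter that amplifies one subspace and damps its complement leaves the coherences between them unchanged, so its generator has spectrum in $\{1,0,-1\}$. We derive this spectrum from the positivity of the inner product on the cone. The known classification of facially homogeneous cones then gives a Jordan algebra.

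Finally, the imaginary unit comes from a second system. We build it from two anticommuting observables on each side.

## 2 Characterisation of state retrieval

### 2.1 Systems of arbitrary dimension

We start from a convex set $\Omega$ of states and a real vector space $A$ of bounded affine functions on $\Omega$, which separates points and contains the constant $1$. The value of $a$ on $\rho$ is written $\rho(a)$. The space $A$ has the pointwise order and the supremum norm, and the elements of the interval $[0,1]$ are the *effects*.

We regard $\Omega$ as a subset of $A^*$. Its closed span $V$ is ordered by the cone $V_+=\mathbb R_+\Omega$. For $\omega\in V_+$ define

$$V_\omega=\{\psi\in V:\ -c\,\omega\le\psi\le c\,\omega\ \text{ for some } c>0\}.$$

We call $\omega$ *faithful* if $V_\omega\cap V_+$ is norm dense in $V_+$. In words, every state is close to one that occurs in some ensemble for $\omega$. In finite dimension the faithful states are the interior ones, and a density operator is faithful when it has no kernel.

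A *system* is a pair $(A,\Omega)$ such that $\Omega$ is norm closed in $A^*$ and contains a faithful state. It follows that $V_+$ is closed. We do not assume that $A$ is complete, or that every bounded affine function on $\Omega$ belongs to $A$.

The examples to keep in mind are the JBW-algebras with their normal states [10, 17]. A JBW-algebra is a real Jordan Banach algebra, with $\|a\|^2\le\|a^2+b^2\|$ for all $a,b$, which is a dual Banach space. It is σ-finite if it has a normal state that is strictly positive on nonzero positive elements. The self-adjoint part of a von Neumann algebra is a JBW-algebra for the product $a\circ b=(ab+ba)/2$.

### 2.2 General requirements

We only ask for the retrieval of the simplest processes, those that connect the system to a classical register with $n\ge3$ equally likely values. Fix a faithful state $\omega$.

An *encoding* is a list of states $(\rho_1,\dots,\rho_n)$ with $\frac1n\sum_i\rho_i=\omega$. It sends the uniform distribution to $\omega$. A *measurement* is a list of effects $(e_1,\dots,e_n)$ with $\sum_ie_i=1$ and $\omega(e_i)=1/n$. It sends $\omega$ to the uniform distribution.

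A retrieval should be physical and should recover the prior. Thus the first requirement on the assignment $\mathcal R$ is:

1. $\mathcal R$ sends encodings to measurements and measurements to encodings, with the same $n$ and $\omega$.

An encoding $(\rho_i)$ followed by its retrieval $(e_j)$ is a classical stochastic map, with transition probabilities $\rho_i(e_j)$. The classical principles of [3] therefore apply to it directly. Its statistics should be time symmetric, and it should contain no reflection:

2. The forth-and-back map is detailed balanced: $\rho_i(e_j)=\rho_j(e_i)$.
3. The eigenvalues of the matrix $[\rho_i(e_j)]$ are non-negative.

The last two requirements are the ones under which Bayes' rule is studied in the final part of [3]:

4. $\mathcal R$ is involutive.
5. For fixed $n$ and $\omega$, $\mathcal R$ preserves convex combinations.

We say that a system *admits state retrieval* if such an $\mathcal R$ exists for every $n\ge3$ and every faithful state $\omega$. No relation between different values of $n$ or different priors is required. In particular, $\mathcal R$ need not depend continuously on the prior.

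### 2.3 Parametrisation of retrieval maps

Let $\omega\in V_+$ be faithful. A *self-polar form* for $\omega$ is a symmetric positive definite bilinear form $s_\omega$ on $A$ such that

$$J_\omega a:=s_\omega(a,\cdot)$$

is an order isomorphism of $A$ onto $V_\omega$, with $J_\omega1=\omega$. To connect these forms with retrieval we use a classical fact about symmetrisable operators [18].

**Lemma 1.** *Let $s$ be a bounded inner product on a normed space. An $s$-symmetric operator $W$ of norm at most one is also a contraction for $s$.*

*Proof.* Write $|x|^2=s(x,x)$ and take $|x|=1$. Cauchy–Schwarz gives $|Wx|^2\le|W^2x|$. By iteration $|Wx|^{2^k}\le|W^{2^k}x|$, which is bounded in $k$. ∎

**Proposition 2.** *A system admits state retrieval if and only if every faithful state has a self-polar form. Any $\mathcal R$ satisfying principles 1–5 is given, for such a form, by*

$$\rho_i=n\,J_\omega e_i. \tag{2}$$

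*Proof.* Given $s_\omega$, Eq. (2) is an affine bijection between measurements and encodings. The matrix $\rho_i(e_j)=n\,s_\omega(e_i,e_j)$ is symmetric and positive semidefinite, so all the principles hold.

Conversely, let $\mathcal R$ be given. Set

$$A_0=\ker\omega,\qquad V_0=\{\psi\in V_\omega:\psi(1)=0\},\qquad E=\Big\{v\in\mathbb R^n:\sum_i v_i=0\Big\}.$$

Write $e_i=(1+x_i)/n$ and $\rho_i=\omega+y_i$. Measurements then form the absorbing convex set $\{x_i\ge-1\}$ in $A_0\otimes E$, and encodings form the absorbing convex set $\{y_i\ge-\omega\}$ in $V_0\otimes E$. By principles 1, 4 and 5, $\mathcal R$ extends to an affine bijection $y=y^0+Lx$ between these spaces.

We have $n\rho_i(e_j)=1+y_i(x_j)$, and the matrix $G(x)=[y_i(x_j)]$ has vanishing row and column sums. Hence principles 2 and 3 say that $G(x)$ is symmetric and positive semidefinite. Replacing $x$ by $\varepsilon x$, for small $\varepsilon$ of both signs, gives $y^0=0$. By homogeneity $G(x)$ is then symmetric and positive semidefinite for all $x$.

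Take $x=a\otimes v+\varepsilon\,b\otimes w$, where $w\in E$ is a unit vector orthogonal to $v$. Then

$$0\le w^TG(x)w=\varepsilon\sum_iw_i\,\big(L(a\otimes v)\big)_i(b)+O(\varepsilon^2),$$

so the coefficient of $\varepsilon$ vanishes. Therefore $L(a\otimes v)=T_v(a)\otimes v$ for some linear map $T_v$. Comparing $v$, $v'$ and $v+v'$ shows that $T_v$ does not depend on $v$. Thus $y_i=T_nx_i$ for a linear bijection $T_n:A_0\to V_0$.

The choice $x=(a,b,-a-b,0,\dots)$ shows that $(T_na)(b)$ is symmetric and positive semidefinite. It is definite because $T_n$ is injective. The choice $x=(a,-a,0,\dots)$ shows that

$$\|a\|\le1\iff-\omega\le T_na\le\omega .$$

Hence the form of $T_n$ is bounded, and $T_n^{-1}T_m$ is an isometry of $A_0$ which is symmetric for this form. Lemma 1 gives $(T_ma)(a)\le(T_na)(a)$. Exchanging $n$ and $m$, all the $T_n$ equal a single map $T$.

Define $J_\omega(\lambda1+a)=\lambda\omega+Ta$ for $a\in A_0$. This is a bijection onto $V_\omega$, it defines an inner product, and it satisfies Eq. (2). If $a\ge0$ and $\omega(a)=1$, then for large $n$ the element $a/n$ is the first effect of a measurement whose other effects are equal to each other. So $J_\omega a\in\Omega$. Likewise, a state $\rho\le n\omega$ is the first member of an encoding, so $J_\omega^{-1}\rho\ge0$. ∎

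The next observation is due to Woronowicz [16].

**Lemma 3.** *Let $s_\varphi$ be self-polar. Let $t$ be a symmetric bilinear form with $t(a,\cdot)\in V_+$ for $a\ge0$, and with $t(1,\cdot)\le\varphi$. Then $t(a,a)\le s_\varphi(a,a)$ for all $a$.*

*Proof.* The map $a\mapsto J_\varphi^{-1}t(a,\cdot)$ is $s_\varphi$-symmetric and preserves $[0,1]$. So it has norm at most one, and Lemma 1 applies. ∎

In particular, self-polar forms are unique, and so is $\mathcal R$. Moreover, $\varphi\le\varphi'$ implies $s_\varphi\le s_{\varphi'}$ as quadratic forms. For unnormalised priors we have $s_{c\omega}=c\,s_\omega$.

### 2.4 Bayes inspired reverse

Let $A$ be a JBW-algebra, and let $\omega$ be a normal state that is strictly positive on nonzero positive elements. Haagerup and Hanche-Olsen [19] constructed an inner product $s_\omega$ for which $J_\omega$ is an order isomorphism onto $V_\omega$ with $J_\omega1=\omega$.

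Such a state is faithful in our sense. Indeed, if $a$ is non-negative on $J_\omega A_+$, then $J_\omega a\ge0$ by symmetry, so $a\ge0$. Hahn–Banach then shows that $J_\omega A_+$ is dense in $V_+$. The converse implication is immediate, so the two notions of faithfulness agree.

By Proposition 2, every σ-finite JBW-algebra admits state retrieval. For a von Neumann algebra,

$$s_\omega(a,b)=\langle a\xi,\Delta^{1/2}b\xi\rangle,$$

where $\xi$ is the cyclic vector of $\omega$ and $\Delta$ its modular operator [13]. In this case Eq. (2) is the Petz map. It reduces to Eq. (1) for matrices and to Bayes' rule for commutative algebras.

Our first result is that there are no other examples.

**Theorem 1.** *A system $(A,\Omega)$ admits state retrieval if and only if $A$, with its order and unit, is a σ-finite JBW-algebra and $\Omega$ is the set of all its normal states. The retrieval is then unique.*

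## 3 Jordan algebras from physical principles

In this section the system admits state retrieval. Fix a faithful state $\omega$ and write $J=J_\omega$. Let $H$ be the completion of $A$ for $\langle a,b\rangle=s_\omega(a,b)$, with norm $|\cdot|$, and let $P$ be the closure of $A_+$ in $H$.

### 3.1 Duality between states and effects

If $\|a\|\le1$ then $\langle1-a,1+a\rangle\ge0$, so $|a|\le\|a\|$ in general. Hence $J$ extends to an injective contraction $H\to V$, and $JP\subset V_+$. Since $J[0,1]=[0,\omega]$, we have

$$[0,1]=\{\zeta\in H:J\zeta\in[0,\omega]\}=P\cap(1-P). \tag{3}$$

Thus $[0,1]$ is closed, convex and bounded in $H$, and so weakly compact. Its image $[0,\omega]$ is weakly compact in $V$. The same holds for every faithful prior.

**Lemma 4.** *We have $A=V^*$. Moreover, $P$ is self-dual: $\zeta\in P$ if and only if $\langle\zeta,\eta\rangle\ge0$ for all $\eta\in P$.*

*Proof.* The unit ball of $A$ is weakly compact in $H$, and $JA$ is norm dense in $V$. So this ball is weak\* compact in $V^*$. It is also norming for $V$, so by the bipolar theorem it is the whole unit ball of $V^*$. Since $V_+$ is closed, the bipolar theorem now shows that any $\psi\in V$ which is non-negative on $A_+$ lies in $V_+$.

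Elements of $P$ have non-negative inner products. Conversely, suppose $\langle\zeta,\eta\rangle\ge0$ for all $\eta\in P$, so that $\psi=J\zeta\in V_+$. For $\varepsilon>0$ the prior $\omega+\varepsilon\psi$ is faithful. Call its form $s_\varepsilon$.

By Lemma 3, $s_\varepsilon$ decreases to a form $t\ge s_\omega$ as $\varepsilon\downarrow0$. For an effect $a$ and $\varepsilon\le1$, the functionals $s_\varepsilon(a,\cdot)$ stay in the weakly compact set $[0,\omega+\psi]$. Hence $t(a,\cdot)\in V_+$. Since $t(1,\cdot)=\omega$, Lemma 3 gives $t=s_\omega$.

Choose $b_\varepsilon\in A_+$ with $s_\varepsilon(b_\varepsilon,\cdot)=\psi$. Then

$$|b_\varepsilon|^2\le s_\varepsilon(b_\varepsilon,b_\varepsilon)=\langle\zeta,b_\varepsilon\rangle,$$

so both sides are at most $|\zeta|^2$. For $a\in A$, Cauchy–Schwarz for the positive form $s_\varepsilon-s_\omega$ gives

$$\langle\zeta-b_\varepsilon,a\rangle^2=\big((s_\varepsilon-s_\omega)(b_\varepsilon,a)\big)^2\le|\zeta|^2\,(s_\varepsilon-s_\omega)(a,a)\longrightarrow0 .$$

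Hence $b_\varepsilon\to\zeta$ weakly, and $\zeta\in P$. ∎

From now on $H$ is ordered by $P$. Self-duality has two standard consequences. First, $0\le\eta\le\zeta$ implies $|\eta|\le|\zeta|$. Second, every vector splits as $\zeta=\zeta_+-\zeta_-$ with orthogonal $\zeta_\pm\in P$, where $\zeta_+$ is the point of $P$ nearest to $\zeta$.

### 3.2 Changing the prior

Let $\mathfrak g$ be the set of bounded operators $X$ on $H$ with $e^{tX}P=P$ for all real $t$. It is known [13, 20] that

$$X\in\mathfrak g\iff\langle X\eta,\zeta\rangle=0\ \text{ for all orthogonal }\eta,\zeta\in P. \tag{4}$$

For the forward implication, differentiate $\langle e^{tX}\eta,\zeta\rangle\ge0$ at $t=0$. For the converse, $\theta=e^{\pm tX}\eta$ satisfies $\frac{d}{dt}|\theta_-|^2=\pm2\langle X\theta_-,\theta_-\rangle$, and Gronwall's inequality gives $\theta_-=0$.

Thus $\mathfrak g$ is a linear space, closed in the weak operator topology. It is invariant under conjugation by $e^{tX}$, and so closed under commutators. The set

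$$\mathcal D=\{\delta\in\mathfrak g:\ \delta=\delta^*,\ 0\le\delta\le\mathbb I\}$$

is weakly compact. Inequalities between operators always refer to their quadratic forms.

**Lemma 5.** *For all $\eta,\zeta\in P$ there is $\delta\in\mathcal D$ with $\delta(\eta+\zeta)=\eta$.*

*Proof.* By weak compactness of $\mathcal D$ it is enough to treat $\eta,\zeta$ in the interior of $A_+$, which is dense in $P$.

For $a$ in this interior, $\varphi=Ja$ is faithful and $V_\varphi=V_\omega$. Hence $g_a=J^{-1}J_\varphi$ is an order automorphism of $A$, with $g_a1=a$ and $\langle g_ax,y\rangle=s_\varphi(x,y)$. By Lemma 1, it extends to a bounded, positive, invertible operator on $H$ with $g_aP=P$.

Put $c=\eta+\zeta$, $a=g_c(c+\varepsilon\eta)$ and $k=g_c^{-1}g_ag_c^{-1}$. Then $k$ is a positive operator on $H$ and an order automorphism of $A$, and $kc=c+\varepsilon\eta$. In particular $kc\le(1+\varepsilon)c$ and $k^{-1}c\le c$. Lemma 1, for the norm on $A$ with unit ball $[-c,c]$, gives $\mathbb I\le k\le(1+\varepsilon)\mathbb I$.

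The operator $\delta_\varepsilon=(k-\mathbb I)/\varepsilon$ therefore lies between $0$ and $\mathbb I$, and sends $c$ to $\eta$. Both $k$ and $k^{-1}=\mathbb I-\varepsilon\delta_\varepsilon+O(\varepsilon^2)$ preserve $P$. So for orthogonal $\theta,\theta'\in P$ we have $0\le\langle\delta_\varepsilon\theta,\theta'\rangle\le O(\varepsilon)$. By Eq. (4), any weak limit point of $\delta_\varepsilon$ as $\varepsilon\downarrow0$ belongs to $\mathcal D$. ∎

### 3.3 Filters

A *face* is a convex subcone $F\subset P$ such that $0\le\zeta\le\eta\in F$ implies $\zeta\in F$. For $S\subset P$, let $S^\perp$ be the face of positive vectors orthogonal to $S$. A face is *complete* if $F=F^{\perp\perp}$, and every $S^\perp$ is complete. We write $[F]$ for the closed span of $F$, and $\Pi_F$ for the orthogonal projection onto it.

We will use the following remark several times. For $\delta\in\mathcal D$, the projections onto $\ker\delta$ and $\ker(\mathbb I-\delta)$ are the strong limits of $e^{-t\delta}$ and $e^{-t(\mathbb I-\delta)}$ as $t\to\infty$. They preserve $P$, so *both kernels are spanned by positive vectors*.

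**Proposition 6.** *Let $F$ be a complete face and $G=F^\perp$. Then $\Pi_F$ preserves $P$, and $\Pi_F-\Pi_G\in\mathfrak g$.*

*Proof.*

*Step 1: a candidate generator.* Take $\eta\in F$, $\zeta\in G$, and $\delta$ from Lemma 5. By Eq. (4), $\langle\delta\eta,\eta\rangle=|\eta|^2$. Since $0\le\delta\le\mathbb I$, this forces $\delta\eta=\eta$ and $\delta\zeta=0$.

If $0\le\zeta'\le\zeta$, then $0\le e^{t\delta}\zeta'\le\zeta$ for all $t$, so $\delta\zeta'=0$. In the same way $\delta$ fixes $[0,\eta]$ pointwise. Taking sums, one $\delta$ serves any finitely many elements of $F$ and $G$. By compactness, some $\delta\in\mathcal D$ is the identity on $F$ and vanishes on $G$.

Put $N=2\delta-\mathbb I\in\mathfrak g$. Its eigenspace for $+1$ is spanned by positive vectors orthogonal to $G$, so it equals $[F]$. Likewise its eigenspace for $-1$ is $[G]$. In particular $\Pi_F$ preserves $P$, for every complete face $F$. It remains to show that the spectrum of $N$ lies in $\{-1,0,1\}$.

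*Step 2: a vector orthogonal to $\mathfrak gG$ lies in $[F]$.* Fix $\zeta\in G$ and let $T$ be the closure of $\mathfrak g\zeta$. Given $\theta\in P$, choose $\delta_n\in\mathcal D$ with $\delta_n(\theta+n\zeta)=\theta$. Then

$$\theta-\delta_n\theta=n\,\delta_n\zeta\in T,\qquad\delta_n\zeta\to0 .$$

A weak limit point $\delta_\infty$ satisfies $\delta_\infty\zeta=0$ and $\theta-\delta_\infty\theta\in T$. It preserves $T$, because $\delta_\infty X\zeta=[\delta_\infty,X]\zeta$. Hence it fixes the component of $\theta$ orthogonal to $T$.

The fixed space of $\delta_\infty$ is spanned by positive vectors, all orthogonal to $\zeta$. Since $P$ spans $H$, the orthogonal complement of $T$ is contained in $[\zeta^\perp]$.

As $\zeta$ increases in $G$, the projections $\Pi_{\zeta^\perp}$ decrease strongly to a projection that preserves $P$. Its range is spanned by positive vectors orthogonal to all of $G$, and so lies in $[F]$. This proves the claim. The same holds with $F$ and $G$ exchanged.

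*Step 3: a second-order condition.* Let $Z,Y\in\mathfrak g$, $\eta\in F$ and $\zeta\in G$. Up to terms of third order in $(s,r)$,

$$0\le\langle e^{sZ}\eta,e^{rY}\zeta\rangle=\tfrac{s^2}2\langle Z^2\eta,\zeta\rangle+sr\,\langle Z\eta,Y\zeta\rangle+\tfrac{r^2}2\langle\eta,Y^2\zeta\rangle .$$

If the first coefficient vanishes, so does the second. By Step 2,

$$\Pi_GZ^2\Pi_F=0\quad\Longrightarrow\quad ZF\subset[F]. \tag{5}$$

*Step 4: the spectrum.* Let $m(\lambda)=\int\hat m(t)e^{it\lambda}dt$ be a real smooth function with compact support in $(0,1)$ or in $(-1,0)$. For $X\in\mathfrak g$, define on the complexification of $H$

$$Z=\int\hat m(t)\,e^{itN}Xe^{-it(N-\mathbb I)}\,dt .$$

The space $\mathfrak g+i\mathfrak g$ is closed and invariant under $[N,\cdot\,]$, so it contains $Z$. Since $\overline{\hat m(t)}=\hat m(-t)$, the operator $Z$ is real, and hence $Z\in\mathfrak g$.

For $\eta\in F$ and $\zeta\in G$ we have

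$$Z\eta=m(N)X\eta,\qquad Z^*\zeta=m(-N)X^*\zeta .$$

These vectors are orthogonal, because $m(\lambda)m(-\lambda)=0$. By Eq. (5), $m(N)X\eta$ lies in $[F]=\ker(N-\mathbb I)$. Since $m(1)=0$, it vanishes.

Thus $m(N)$ annihilates $\mathfrak gF$. It also annihilates $[G]$, and by Step 2 these two sets span a dense subspace. So $m(N)=0$ for every such $m$, and $N=\Pi_F-\Pi_G$. ∎

In infinite dimension most faces are neither closed nor complete. The following lemma, proved in Appendix A, extends Proposition 6 to all of them.

**Lemma 7.** *Every face $F$ of $P$ is dense in $F^{\perp\perp}$.*

### 3.4 Proof of Theorem 1

A self-dual cone is *facially homogeneous* if it is preserved by $e^{t(\Pi_F-\Pi_{F^\perp})}$ for every face $F$ and every real $t$ [13]. We use the classification of these cones by Bellissard and Iochum [14, 15], in the following form (see also [19]).

> Let $P$ be a facially homogeneous self-dual cone in a real Hilbert space, and let $\xi\in P$ generate a dense face. Then $P$ is the natural cone of a JBW-algebra $M$, and there is a linear order isomorphism of $M$ onto $\{\zeta:-c\xi\le\zeta\le c\xi\text{ for some }c\}$ which sends $1$ to $\xi$.

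For a von Neumann algebra, this isomorphism is Connes' map $x\mapsto\Delta_\xi^{1/4}x\xi$.

By Lemma 4, Proposition 6 and Lemma 7, our cone $P$ is self-dual and facially homogeneous. By Eq. (3), the vector $\xi=1$ generates the dense face $A_+$, and the vectors bounded by its multiples form exactly $A$. Hence $A$, with its order and unit, is a JBW-algebra.

By Lemma 4, $V$ is a predual of $A$ and $\Omega$ contains all its positive normalised elements. The predual of a JBW-algebra is unique, so $\Omega$ is the normal state space. The state $\omega$ makes $A$ σ-finite. The converse was shown in Section 2.4, and uniqueness after Lemma 3. ∎

## 4 Composite systems

### 4.1 Local tomography

Theorem 1 still allows real and quaternionic quantum theory, spin factors and the exceptional algebra. To exclude them we consider two systems together.

A *composite* of $(A,\Omega_A)$ and $(B,\Omega_B)$ is a system $(C,\Omega_C)$ in which the parts can be measured and prepared independently. That is, there are:

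- a bilinear map $(a,b)\mapsto a\otimes b\in C$, positive on positive pairs, with $1\otimes1=1$;
- a map $(\varphi,\psi)\mapsto\varphi\otimes\psi\in\Omega_C$, affine in each argument, with $(\varphi\otimes\psi)(a\otimes b)=\varphi(a)\psi(b)$.

We call the composite *locally tomographic* if a joint effect is determined by its probabilities on product states. In finite dimension this is the usual condition $\dim C=\dim A\cdot\dim B$. A system that admits state retrieval is *classical* if its JBW-algebra is associative.

**Theorem 2.** *For a system $(A,\Omega)$, the following are equivalent.*

*(i) $A$ is the self-adjoint part of a σ-finite von Neumann algebra, and $\Omega$ is its normal state space.*

*(ii) The system admits state retrieval, and so does some locally tomographic composite of two copies of it.*

*(iii) The system, some non-classical system $B$, and some locally tomographic composite of the two all admit state retrieval.*

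*In this case the retrieval is the Petz map.*

The closest earlier results are those of Hanche-Olsen [21] and of Barnum and Wilce [22], which assume a qubit. Ono and Umekawa [7] removed that assumption in finite dimension.

### 4.2 Local observables

Assume (iii). By Theorem 1, $A$, $B$ and $C$ are JBW-algebras. Write $U_xy=2x\circ(x\circ y)-x^2\circ y$, which equals $xyx$ for operators. An *anticommuting pair* under a projection $e$ consists of elements $r,s$ of the corner $A_e=U_eA$ with $r^2=s^2=e$ and $r\circ s=0$.

Besides spectral theory, we use two structure theorems [17].

(a) A Jordan Banach algebra satisfying the norm condition of Section 2.1, and with no quotient isomorphic to $H_3(\mathbb O)$, is a norm-closed Jordan algebra of self-adjoint operators.

(b) A JBW-algebra is a direct sum of an associative algebra, an algebra with an anticommuting pair under its unit, and algebras $C(X,H_n(\mathbb F))$ with $n\ge3$ odd. Here $\mathbb F$ is $\mathbb R$, $\mathbb C$ or $\mathbb H$, or also $\mathbb O$ when $n=3$.

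For $\psi\in\Omega_B$, define $S_\psi:C\to A$ by $\varphi(S_\psi y)=(\varphi\otimes\psi)(y)$. This is possible because $A$ now contains every bounded affine function on $\Omega_A$. The maps $S_\psi$ are positive and unital, and by local tomography they separate the points of $C$.

Let $p\in A$ be a projection. The element $y=p\otimes1-(p\otimes1)^2$ is positive and lies below both $p\otimes1$ and $(1-p)\otimes1$. So each $S_\psi y$ lies below both $p$ and $1-p$, and vanishes. Hence $p\otimes1$ is a projection. By symmetry, so is $1\otimes q$ for a projection $q\in B$.

Consider the four products of $p$ or $1-p$ with $q$ or $1-q$. They are positive, they sum to $1$, and any two lie below orthogonal projections. They are therefore orthogonal projections themselves. By the spectral theorem, $a\mapsto a\otimes q$ and $b\mapsto p\otimes b$ are Jordan homomorphisms, injective when $q$ and $p$ are nonzero.

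For $\varphi\in\Omega_A$, the positive functional $\varphi\circ U_p\circ S_\psi$ vanishes on $(1-p)\otimes1$, so it is invariant under $U_{p\otimes1}$. By positivity, $S_\psi U_{p\otimes1}$ takes values in $A_p$. Together these give $U_pS_\psi=S_\psi U_{p\otimes1}$. Since $2\,p\circ x=x+U_px-U_{1-p}x$, we obtain

$$S_\psi\big((a\otimes1)\circ y\big)=a\circ S_\psi(y)\qquad(a\in A,\ y\in C). \tag{6}$$

### 4.3 The imaginary unit

**Proposition 8.** *Assume (iii). If $A$ has an anticommuting pair $r,s$ under $e$, then $A_e$ is the self-adjoint part of a von Neumann algebra.*

*Proof.* Since $B$ is not associative, (b) gives an anticommuting pair $r',s'$ under some $e'\ne0$. Let $C'=U_{e\otimes e'}C$.

The four orthogonal projections $\frac14(e\pm r)\otimes(e'\pm r')$ sum to the unit of $C'$. They are permuted transitively by $U_{s\otimes e'}$ and $U_{e\otimes s'}$, so they remain nonzero in every nonzero quotient. As $H_3(\mathbb O)$ has rank three, (a) represents $C'$ by operators.

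Identify $a\in A_e$ with $a\otimes e'$, and $b\in B_{e'}$ with $e\otimes b$. By Section 4.2 these operators commute, and their product is $a\otimes b$. Consequently

$$w=(rr')\circ(ss')=rs\,r's'$$

belongs to $C'$, and $w^2$ is the unit. For $y\in C'$ we have $(a\otimes e')\circ y=(a\otimes1)\circ y$ and $S_\psi y\in A_e$. Hence Eq. (6) gives $S_\psi(aya)=a\,S_\psi(y)\,a$.

Let $z$ be any nonzero central projection of $A_e$. Since $zw\neq0$, some $S_\psi(zw)=z\circ S_\psi(w)$ is nonzero. Let $t\in A_e$ be its sign, so that $t^2$ is a nonzero projection below $z$. The element $t$ has two properties.

- It anticommutes with $r$ and $s$, because $zw$ does.
- It commutes with every $x\in A_e$ that commutes with $rs$. If $x^2=e$, this follows from $x(zw)x=zw$. Such elements span a norm-dense subspace of the commutant of $rs$ in $A_e$, since this commutant is the JBW-subalgebra fixed by $U_rU_s$.

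Define

$$j=t\,rs .$$

Then $j^*=-j$ and $j^2=-t^2$. Moreover, $j$ commutes with $r$, with $s$, and with the commutant of $rs$ in $A_e$.

Decompose $A_e$ into the four joint eigenspaces of $U_r$ and $U_s$. The spaces with signs $(+,+)$ and $(-,-)$ commute with $rs$. The other two are obtained from the first by multiplication with $r$ or $s$. Hence $j$ commutes with all of $A_e$, and $f=t^2$ is a central projection of $A_e$.

Let $K$ be the commutant of $r$ and $s$ in $A_f$. It commutes with $t$, and the eigenspace decomposition becomes

$$A_f=K+Kr+Ks+Kt .$$

On the range of $f$ we have $rs=jt$, $st=jr$ and $tr=js$. For $x,x'\in K$,

$$\tfrac12\,j[x,x']=\big((xr)\circ(x's)\big)\circ t\in K ,$$

so $xx'\in K+jK$. It follows that $A_f+jA_f$ is closed under products. With $j$ as the imaginary unit, it is a complex C\*-algebra whose self-adjoint part is $A_f$. It is a von Neumann algebra because $A_f$ is a JBW-algebra.

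Every nonzero central projection of $A_e$ dominates such an $f$. A maximal orthogonal family of them therefore sums to $e$. ∎

*Proof of Theorem 2.* Assume (iii) and decompose $A$ as in (b). The associative summand is the self-adjoint part of a commutative von Neumann algebra. The second summand is covered by Proposition 8.

For a summand $C(X,H_n(\mathbb F))$, apply Proposition 8 to the corner $C(X,H_2(\mathbb F))$. Its quotient $H_2(\mathbb F)$ is then the self-adjoint part of a C\*-algebra, which forces $\mathbb F=\mathbb C$. This proves (i).

Assume (ii). If $A$ is associative then (i) holds directly. Otherwise (iii) holds with $B=A$.

Finally, assume (i). The spatial tensor product with a second copy, or with the $2\times2$ matrices, is a σ-finite von Neumann algebra whose points are separated by product normal states. Theorem 1 gives (ii) and (iii). By uniqueness and Section 2.4, the retrieval is the Petz map. ∎

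## 5 Conclusions

In the present work we used the principles of Surace and Scandi as constraints on the physical system. For a norm-complete state space with a faithful state, a linear and involutive retrieval with time symmetric and positive forth-and-back maps exists exactly when the effects form a σ-finite JBW-algebra and the states are its normal states. Asking the same of a locally tomographic composite of two copies leaves exactly the σ-finite von Neumann algebras.

The weak closure of the algebra is part of the conclusion. For example, the continuous functions on an interval, with probability densities as states, form a system but do not admit state retrieval. The modular operator is recovered as well, since the unique retrieval is given by the form $\langle a\xi,\Delta^{1/2}b\xi\rangle$.

Some of the hypotheses are clearly needed. Without involutivity, every system has a retrieval, namely the one that ignores its input and returns the prior. Without local tomography, real quantum theory survives.

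Two questions remain. The first is whether positivity, principle 3, can be replaced by the compositional axioms of [7] in infinite dimension. The second concerns the dynamics. We have determined the states and effects of each system, but we have not shown that the allowed processes must be all the normal completely positive channels, as is the case in finite dimension [7].

## References

[1] L. Accardi and C. Cecchini, Conditional expectations in von Neumann algebras and a theorem of Takesaki, *J. Funct. Anal.* 45, 245 (1982).

[2] D. Petz, Sufficiency of channels over von Neumann algebras, *Quart. J. Math.* 39, 97 (1988).

[3] J. Surace and M. Scandi, State retrieval beyond Bayes' retrodiction, *Quantum* 7, 990 (2023).

[4] A. J. Parzygnat and F. Buscemi, Axioms for retrodiction: achieving time-reversal symmetry with a prior, *Quantum* 7, 1013 (2023).

[5] P. Karmakar and A. J. Parzygnat, Bayesian inference and retrodiction for faithful states on von Neumann algebras, arXiv:2608.20001.

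[6] J. Surace, C. Li and F. Buscemi, Inevitability of the Petz transpose map, arXiv:2610.40158.

[7] K. Ono and S. Umekawa, Bayesian retrodiction singles out quantum theory, arXiv:2612.22818.

[8] *Correlation without causation: quantum state spaces from Bayesian retrodiction*, arXiv:2612.23175.

[9] H. Barnum, C. P. Gaebler and A. Wilce, Ensemble steering, weak self-duality, and the structure of probabilistic theories, *Found. Phys.* 43, 1411 (2013).

[10] E. M. Alfsen and F. W. Shultz, *Geometry of State Spaces of Operator Algebras* (Birkhäuser, 2003).

[11] B. Iochum and F. W. Shultz, Normal state spaces of Jordan and von Neumann algebras, *J. Funct. Anal.* 50, 317 (1983).

[12] B. Westerbaan and J. van de Wetering, A computer scientist's reconstruction of quantum theory, *J. Phys. A* 55, 384002 (2022).

[13] A. Connes, Caractérisation des espaces vectoriels ordonnés sous-jacents aux algèbres de von Neumann, *Ann. Inst. Fourier* 24(4), 121 (1974).

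[14] J. Bellissard and B. Iochum, Homogeneous self dual cones versus Jordan algebras. The theory revisited, *Ann. Inst. Fourier* 28(1), 27 (1978).

[15] B. Iochum, *Cônes autopolaires et algèbres de Jordan*, Lecture Notes in Mathematics 1049 (Springer, 1984).

[16] S. L. Woronowicz, Selfpolar forms and their applications to the C\*-algebra theory, *Rep. Math. Phys.* 6, 487 (1974).

[17] H. Hanche-Olsen and E. Størmer, *Jordan Operator Algebras* (Pitman, 1984).

[18] P. D. Lax, Symmetrizable linear transformations, *Comm. Pure Appl. Math.* 7, 633 (1954).

[19] U. Haagerup and H. Hanche-Olsen, Tomita–Takesaki theory for Jordan algebras, *J. Operator Theory* 11, 343 (1984).

[20] D. E. Evans and H. Hanche-Olsen, The generators of positive semigroups, *J. Funct. Anal.* 32, 207 (1979).

[21] H. Hanche-Olsen, JB-algebras with tensor products are C\*-algebras, in Lecture Notes in Mathematics 1132, 223 (Springer, 1985).

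[22] H. Barnum and A. Wilce, Local tomography and the Jordan structure of quantum theory, *Found. Phys.* 44, 192 (2014).

[23] S. Sakai, *C\*-Algebras and W\*-Algebras* (Springer, 1971).

## A Density of a face in its completion

We prove Lemma 7, using only Lemma 5 and Proposition 6.

*Step 1: reflections.* Let $F$ be a complete face, $G=F^\perp$ and $N=\Pi_F-\Pi_G$. The operator $S=2N^2-\mathbb I$ fixes $[F]$ and $[G]$ and changes sign on $\ker N$. We claim that it preserves $P$.

Conjugation by $S$ acts as $(-1)^k$ on the eigenspace of $[N,\cdot\,]$ with eigenvalue $k\in\{0,\pm1,\pm2\}$. It is thus a polynomial in $[N,\cdot\,]$, and preserves $\mathfrak g$ and $\mathcal D$.

Take $\theta\in P$, $\eta\in F+G$ and $t>0$. By Lemma 5 and conjugation by $S$, some $\delta\in\mathcal D$ sends $\zeta=S\theta+t\eta$ to $t\eta$. By Eq. (4),

$$0\le t\langle\eta,\zeta_-\rangle=\langle\delta\zeta,\zeta_-\rangle=-\langle\delta\zeta_-,\zeta_-\rangle\le0 .$$

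Letting $t\to0$, the positive vector $(S\theta)_-$ is orthogonal to $F+G$. It lies in $G\cap F=\{0\}$, so $S\theta\in P$.

*Step 2: an estimate.* For a complete face $F$, put $\delta_F=(\mathbb I+N)/2$. Let $\mathcal K\subset\mathcal D$ be the weakly closed convex hull of these operators.

Write $\theta\in P$ as $\theta_1+\theta_0+\theta_{-1}$ in the eigenspaces of $N$. By Proposition 6 and Step 1, both vectors $\tau\theta_1\pm\theta_0+\tau^{-1}\theta_{-1}$ are positive for every $\tau>0$. Their inner product is non-negative, and optimising over $\tau$ gives $|\theta_0|^2\le2|\theta_1||\theta_{-1}|$. Therefore

$$\langle\delta_F\theta,\theta\rangle=|\theta_1|^2+\tfrac12|\theta_0|^2\le\sqrt2\,|\theta_1||\theta| .$$

If $\theta\le c$, then $|\theta_1|^2\le|\Pi_Fc|^2\le\langle\delta_Fc,c\rangle$. Hence

$$\langle\delta\theta,\theta\rangle^2\le2\,|\theta|^2\langle\delta c,c\rangle\qquad(0\le\theta\le c) \tag{7}$$

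for $\delta=\delta_F$. This condition on $\delta$ is convex and weakly closed, so it holds on all of $\mathcal K$.

*Step 3: Lemma 5 holds with $\delta\in\mathcal K$.* We follow Sakai's proof of the linear Radon–Nikodym theorem [23]. Let $0\le v\le c$. Given $\zeta\in H$, the complete face $F=(\zeta_-)^\perp$ satisfies $\delta_F\zeta=\zeta_+$. So

$$\langle\delta_Fc,\zeta\rangle=\langle c,\zeta_+\rangle\ge\langle v,\zeta\rangle .$$

No vector $\zeta$ separates $v$ from the weakly compact convex set $\mathcal Kc$, and thus $v\in\mathcal Kc$.

*Step 4: approximation.* Now let $F$ be any face, and take $\theta\in F^{\perp\perp}$ with $|\theta|=1$. A vector has non-positive inner product with all of $F-P$ exactly when it lies in $F^\perp$. By the bipolar theorem, $\theta$ lies in the closure of $F-P$.

Fix $0<\kappa\le1$. There is then $u\in F$ such that $v_0=(\theta-u)_+$ has norm at most $\kappa$. We have

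$$\theta\le u+v_0,\qquad\langle v_0,u+v_0\rangle=\langle v_0,\theta\rangle\le\kappa .$$

We remove the excess $v_0$ gradually. Put $\varepsilon=1/(1+|u|)$ and $\theta^{(0)}=\theta$. Given $v_k\in P$, use Step 3 to choose $\delta_k\in\mathcal K$ with $\delta_k(u+v_k)=v_k$. Since $|e^{-\varepsilon x}-1+\varepsilon x|\le\varepsilon^2x/2$ on $[0,1]$,

$$e^{-\varepsilon\delta_k}(u+v_k)=u+(1-\varepsilon)v_k+r_k,\qquad|r_k|\le\tfrac12\varepsilon^2|v_k| .$$

Define

$$v_{k+1}=(1-\varepsilon)v_k+(r_k)_+,\qquad\theta^{(k+1)}=e^{-\varepsilon\delta_k}\theta^{(k)} .$$

By induction $0\le\theta^{(k)}\le u+v_k$, with $|\theta^{(k)}|\le1$ and $|v_k|\le1$. The numbers $m_k=\langle v_k,u\rangle+|v_k|$ satisfy $m_0\le2\kappa$ and, by the choice of $\varepsilon$, $m_{k+1}\le(1-\varepsilon/2)m_k$.

Applying Eq. (7) with $c=u+v_k$ gives

$$|\theta^{(k+1)}-\theta^{(k)}|\le\varepsilon\,\langle\delta_k\theta^{(k)},\theta^{(k)}\rangle^{1/2}\le\varepsilon\,(2m_k)^{1/4}.$$

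Since $1-(1-\varepsilon/2)^{1/4}\ge\varepsilon/8$, these increments sum to at most $8(4\kappa)^{1/4}$, independently of $u$. As $v_k\to0$, the sequence $\theta^{(k)}$ converges to an element of $[0,u]\subset F$ within that distance of $\theta$. Letting $\kappa\to0$ completes the proof. ∎
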